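# A Short Proof of the Bias Formula for the Posterior Averaging Information Criterion in Regular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior averaging information criterion rests on Theorem 3.1 of Zhou (2011): in a possibly misspecified model, the posterior mean of the average log likelihood exceeds its out-of-sample counterpart by $tr\{J^{-1}I\}/n+o(1/n)$ in expectation. We give a short and complete proof. The bias is written exactly as the expectation of one posterior mean, whose limit is found by dominated convergence. One application of the Efron–Stein inequality justifies taking expectations.

The printed statement leaves three conditions unstated, and we assume them explicitly. The optimum must be interior. The log density must have a square-integrable Lipschitz constant and, near the optimum, an integrable bound on its Hessian. If the prior changes with $n$, then $n^{-1}$ times its logarithm must converge uniformly, with two derivatives near the optimum. Examples show that the formula can fail without interiority or square integrability. Under the same conditions, the argument also gives the bias formulas for the posterior mode and the posterior predictive density.

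## 1 Introduction

A model that is fitted and assessed on the same data looks better than it is. For maximum likelihood, Takeuchi (1976) measured this optimism by the trace $tr\{J^{-1}I\}$. Zhou (2011) obtained the same trace for three ways of assessing a Bayesian model: at the posterior mode (Corollary 2.2 there), by averaging over the posterior (Theorem 3.1), and through the predictive density (Theorem 4.1). We take the second, later the subject of Zhou (2023), as the main theorem.

The usual derivation expands the in-sample and out-of-sample quantities separately and then cancels most of the terms. Its remainders are small in probability. The bias is an expectation, so a further argument is needed to show that rare samples do not matter.

**The goal of the study**

We simplify both parts. Subtracting before expanding leaves a single term, so the asymptotic normality of the posterior mode is not needed, and neither is the central limit theorem. Rare samples are controlled by one random variable $W_n$. It usually equals the norm of the standardized score, and a single observation can change it only slightly. These two facts give its uniform square integrability in a few lines.

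**The structure of the article**

Section 2 reviews earlier derivations. Section 3 states and proves the main theorem and shows why conditions must be added to the printed statement. Section 4, which the main proof does not use, treats the other two criteria. Section 5 concludes.

**Notation**

Let $\tilde y,y_1,y_2,\dots$ be independent with common density $f$, and let $y=(y_1,\dots,y_n)$. The family $\{g(\cdot|\theta):\theta\in\Theta\subset\mathbb R^p\}$ need not contain $f$. The prior density $\pi$ need not be normalized and may depend on $n$, with $\log\pi_0=\lim_n n^{-1}\log\pi$. Put

$$\ell(x,\theta)=\log g(x|\theta),\qquad K_n(\theta)=E\ell(\tilde y,\theta)+\tfrac1n\log\pi(\theta),\qquad K(\theta)=E\ell(\tilde y,\theta)+\log\pi_0(\theta).$$

We write $\langle\cdot\rangle$ for the posterior mean and $\hat\theta$ for a measurable choice of posterior mode. The symbol $\nabla$ denotes the gradient in the parameter, a prime denotes transposition, and $E[X;A]=E[X1_A]$. With $\ell_n=\ell+n^{-1}\log\pi$ and $\ell_0=\ell+\log\pi_0$, define

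$$J_n(\theta)=-\frac1n\sum_{i=1}^n\nabla^2\ell_n(y_i,\theta),\qquad I_n(\theta)=\frac1{n-1}\sum_{i=1}^n\nabla\ell_n(y_i,\theta)\nabla\ell_n(y_i,\theta)',$$

$$J(\theta)=-E\nabla^2\ell_0(\tilde y,\theta),\qquad I(\theta)=E\,\nabla\ell_0(\tilde y,\theta)\nabla\ell_0(\tilde y,\theta)'.$$

The letter $C$ denotes constants that depend neither on $n$ nor on the data.

## 2 Earlier derivations of the bias

**BPIC and PAIC**

Ando (2007) studied the posterior averaged discrepancy with priors that may grow with $n$. Zhou (2011) derives its bias from five lemmas. They cover the normality of the mode, the normality of the posterior, a cross moment, a second moment, and an expansion of the averaged log posterior. Expectations of the remainders are not bounded there. The preprint of Zhou (2023) follows the same route.

**Equations of states**

The closest earlier result is Theorem 1 of Watanabe (2009a), which contains the posterior averaged and predictive formulas for a fixed prior. Its proof expands the log posterior about the mode with a fourth-order remainder and evaluates six expectations. It deliberately omits technical convergence arguments, and it passes directly from convergence in law to convergence of moments. The fully rigorous theory in Watanabe (2009b) also covers singular models, and it uses analyticity, higher moments and empirical processes. Our splitting of the log posterior into a deterministic part and a centered process is standard in that theory.

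**Exact identities**

Aminian et al. (2021) identify the bias with a symmetrized Kullback–Leibler information. Iba and Yano (2022) relate it to a posterior covariance, assuming that a third-order remainder is negligible. Kariya (2027) gives integral identities for the insertion of one observation and takes the moment bounds for their leading asymptotics from Watanabe's theory. These identities are short, but passing from them to the trace still requires a limit and a bound on rare samples.

**Convergence of moments**

Such bounds are usually obtained from large deviation inequalities (Yoshida, 2011) or maximal inequalities (Nishiyama, 2010). Lemma 2 below replaces them. The principle that tightness can imply moment bounds goes back to Hoffmann-Jørgensen (1974). Penalized suprema like $W_n$ appear in Liang et al. (2015). Lemma 3(b) is the classical Laplace argument for posterior normality (see Walker, 1969). What we contribute is the way these ideas are combined, in particular the use of the Efron–Stein inequality in Lemma 2.

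## 3 Posterior Averaging Information Criterion

### 3.1 The bias formula

The estimator and its target are

$$\hat\eta=\frac1n\sum_{i=1}^n\langle\ell(y_i,\theta)\rangle,\qquad \eta=E_{\tilde y}\langle\ell(\tilde y,\theta)\rangle .$$

Zhou (2011) lists three conditions.

- **C1.** $\Theta$ is compact, and $\ell(x,\cdot)$ and $\log\pi$ are twice continuously differentiable on it.
- **C2.** The function $K$ is finite and has a unique maximizer $\theta_0$.
- **C3.** $\nabla^2K(\theta_0)$ is non-singular.

The derivation there also sets $\nabla K(\theta_0)=0$, integrates remainders, and replaces $J,I$ by $J_n,I_n$. These steps do not follow from C1–C3, and under C1–C3 alone the formula is false (Section 3.3). We therefore add the following conditions.

- **R1.** $\Theta$ contains a closed ball $B$ of positive radius centered at $\theta_0$.
- **R2.** There is a function $M$ with $EM(\tilde y)^2<\infty$ such that $|\ell(x,\theta)-\ell(x,\vartheta)|\le M(x)|\theta-\vartheta|$ for $\theta\in\Theta$ and $\vartheta\in B$. Also, $E\sup_B\|\nabla^2\ell(\tilde y,\cdot)\|<\infty$.
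- **R3.** $n^{-1}\log\pi\to\log\pi_0$ uniformly on $\Theta$, and the first two derivatives converge uniformly on $B$.

For convex $\Theta$, R2 holds whenever $|\nabla\ell|^2$ and $\|\nabla^2\ell\|$ have integrable envelopes. This is the usual condition for the consistency of $I_n$ and $J_n$ (White, 1982). For a fixed prior, R3 follows from C1.

**Theorem 3.1.** *Assume C1–C3 and R1–R3, and write $J=J(\theta_0)$ and $I=I(\theta_0)$. Then*

$$E_y(\hat\eta-\eta)=\frac1n\,tr\{J^{-1}I\}+o(n^{-1}),\tag{3.1}$$

*and*

$$tr\{J_n^{-1}(\hat\theta)I_n(\hat\theta)\}\to tr\{J^{-1}I\}\quad\text{almost surely.}\tag{3.2}$$

Thus the bias equals $n^{-1}tr\{J_n^{-1}(\hat\theta)I_n(\hat\theta)\}+o(n^{-1})$ almost surely. This is Zhou's formula, and it leads to the criterion

$$\mathrm{PAIC}=-2n\hat\eta+2\,tr\{J_n^{-1}(\hat\theta)I_n(\hat\theta)\}.$$

### 3.2 Proof of the bias formula

We quote two general facts.

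*Uniform law of large numbers* (Jennrich, 1969, Theorem 2). Let $h(x,\theta)$ be measurable in $x$ and continuous in $\theta$ on a compact set, with $E\sup_\theta|h(\tilde y,\theta)|<\infty$. Then almost surely $n^{-1}\sum_ih(y_i,\theta)\to Eh(\tilde y,\theta)$ uniformly in $\theta$.

*Efron–Stein inequality* (Efron and Stein, 1981; in this form, Boucheron et al., 2013, Theorem 3.1). Let $V=V(y_1,\dots,y_n)$ be square integrable, and let $V^{(i)}$ be its value when $y_i$ is replaced by $\tilde y$. Then $\operatorname{Var}V\le\sum_iE(V-V^{(i)})_+^2$.

By R2, $|\nabla\ell|\le M$ on $B$, and $E\ell(\tilde y,\cdot)$ is continuous on $\Theta$ and may be differentiated twice under the expectation on $B$. Since $\theta_0$ is an interior maximum, $J=-\nabla^2K(\theta_0)$ is positive definite and $\nabla K(\theta_0)=0$. The latter gives $I=\operatorname{Cov}\nabla\ell(\tilde y,\theta_0)$.

Let $\theta_n$ maximize the non-random function $K_n$. By C2 and R3, $\theta_n\to\theta_0$. From now on $n$ exceeds a sufficiently large non-random threshold, so that in particular $\nabla K_n(\theta_n)=0$. Let

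$$D_n(\theta)=\frac1n\sum_{i=1}^n\ell(y_i,\theta)-E\ell(\tilde y,\theta).$$

Write $\theta=\theta_n+u/\sqrt n$, where $u\in U_n=\sqrt n(\Theta-\theta_n)$, and define

$$Z_n(u)=n\{D_n(\theta)-D_n(\theta_n)\},\qquad A_n(u)=n\{K_n(\theta_n)-K_n(\theta)\},\qquad S_n=\sqrt n\,\nabla D_n(\theta_n).$$

The posterior density of $u$ is proportional to $e^{Z_n-A_n}$ on $U_n$. Since $\hat\eta-\eta=\langle D_n\rangle$ and $ED_n(\theta_n)=0$, we have the exact identity

$$nE(\hat\eta-\eta)=E\langle Z_n\rangle.\tag{3.3}$$

The vector $S_n$ has mean zero and covariance $\operatorname{Cov}\nabla\ell(\tilde y,\theta_n)$, which tends to $I$ by dominated convergence. Hence

$$E|S_n|^2\le EM^2,\qquad E\,S_n'J^{-1}S_n\to tr\{J^{-1}I\}.\tag{3.4}$$

It remains to compare $\langle Z_n\rangle$ with $S_n'J^{-1}S_n$.

**Lemma 1.** *$A_n(u)\to\frac12u'Ju$ uniformly on bounded sets. Moreover, there are a constant $c>0$ and random variables $\varepsilon_n\to0$ almost surely such that, on all of $U_n$,*

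$$A_n(u)\ge5c|u|^2,\qquad |Z_n(u)-S_n'u|\le\varepsilon_n|u|^2.$$

*Proof.* By the uniform law, $\sup_\Theta|D_n|$, $\sup_B|\nabla D_n|$ and $\sup_B\|\nabla^2D_n\|$ tend to zero almost surely. Shrink $B$ so that $-\nabla^2K_n\succeq J/2$ on $B$ for large $n$. For $\theta\in B$, Taylor's theorem gives

$$A_n(u)=-\tfrac12u'\nabla^2K_n(\theta^*)u,\qquad Z_n(u)-S_n'u=\tfrac12u'\nabla^2D_n(\theta^{**})u,$$

with $\theta^*,\theta^{**}$ between $\theta_n$ and $\theta$. This proves the limit, and both bounds for such $\theta$.

For $\theta\notin B$, the ratio $|u|^2/n=|\theta-\theta_n|^2$ lies between two positive constants. There $A_n(u)/n$ is bounded away from zero by C2 and R3, while

$$|Z_n(u)-S_n'u|/n\le2\sup_\Theta|D_n|+C|\nabla D_n(\theta_n)|\to0.\qquad\square$$

Define

$$W_n=\sup_{u\in U_n\setminus\{0\}}\Big\{\frac{|Z_n(u)|}{|u|}-c|u|\Big\}.$$

Letting $u\to0$ shows that $W_n\ge|S_n|$, and by Lemma 1 equality holds when $\varepsilon_n\le c$. For every sample,

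$$|Z_n(u)|\le W_n|u|+c|u|^2\le\frac{W_n^2}{4c}+2c|u|^2.\tag{3.5}$$

**Lemma 2.** *The sequence $W_n^2$ is uniformly integrable.*

*Proof.* By R2, $W_n\le n^{-1/2}\sum_i\{M(y_i)+EM\}$, so each $W_n$ is square integrable. Since $W_n=|S_n|$ with probability tending to one, (3.4) gives

$$\limsup_nP(W_n>k)\le EM^2/k^2.\tag{3.6}$$

Let $V=(W_n-k)_+$. Replacing $y_i$ by $\tilde y$ changes $Z_n(u)/|u|$, and hence $V$, by at most $\{M(y_i)+M(\tilde y)\}/\sqrt n$. It can decrease $V$ only if $W_n>k$. The Cauchy–Schwarz inequality gives $(EV)^2\le P(W_n>k)EV^2$. Together with the Efron–Stein inequality and symmetry in the observations, this yields

$$P(W_n\le k)\,EV^2\le\operatorname{Var}V\le E\big[\{M(y_1)+M(\tilde y)\}^2;\,W_n>k\big].$$

The right side integrates one fixed integrable variable over an event that is small by (3.6). Thus $\limsup_nEV^2\to0$ as $k\to\infty$. Finally, $W_n^2\le4V^2$ on $\{W_n>2k\}$. $\square$

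**Lemma 3.** *(a) For every sample, $\log\langle e^{2c|u|^2}\rangle\le C(1+W_n^2)$.*

*(b) Fix a data sequence with $\varepsilon_n\to0$, and a subsequence along which $S_n\to s$. Along it, suppose that $\phi_n\to\phi$ pointwise and that $|\phi_n(u)|e^{-2c|u|^2}$ is uniformly bounded. Then $\langle\phi_n\rangle$ tends to the mean of $\phi$ under $N(J^{-1}s,J^{-1})$.*

*Proof.* Put $T=W_n^2/(4c)$. By (3.5) and Lemma 1,

$$e^{Z_n-A_n}\le e^{T-3c|u|^2}\ \text{ on }U_n,\qquad e^{Z_n-A_n}\ge e^{-T-C}\ \text{ for }|u|\le1.$$

So $\langle e^{2c|u|^2}\rangle\le Ce^{2T}$, which is (a).

In (b), $W_n=|S_n|$ eventually, so $T$ is bounded. Also $1_{U_n}e^{Z_n-A_n}\to e^{s'u-u'Ju/2}$ pointwise. Dominated convergence, with a multiple of $e^{-c|u|^2}$ as the bound, applies to the numerator and denominator of $\langle\phi_n\rangle$. $\square$

**Proof of Theorem 3.1.** Let $\Delta_n=\langle Z_n\rangle-S_n'J^{-1}S_n$. From (3.5), Jensen's inequality, Lemma 3(a) and $|S_n|\le W_n$,

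$$|\Delta_n|\le C(1+W_n^2).$$

For each $k$, $\Delta_n1\{W_n\le k\}\to0$ almost surely. Indeed, any subsequence with $W_n\le k$ has a further subsequence with $S_n\to s$. Along it, Lemma 3(b) with $\phi_n=Z_n$ and $\phi(u)=s'u$ gives $\langle Z_n\rangle\to s'J^{-1}s$. By bounded convergence,

$$\limsup_nE|\Delta_n|\le C\limsup_nE[1+W_n^2;\,W_n>k].$$

By Lemma 2 the right side tends to zero as $k\to\infty$. With (3.3) and (3.4), this proves (3.1).

The mode $\hat\theta$ maximizes $K_n+D_n$, which almost surely tends to $K$ uniformly, so $\hat\theta\to\theta_0$. By the uniform law, R2 and R3, the matrices $J_n(\cdot)$ and $I_n(\cdot)$ almost surely tend uniformly on $B$ to the continuous functions $J(\cdot)$ and $I(\cdot)$. This proves (3.2). $\square$

### 3.3 Three simple examples

Each example has a flat prior and satisfies C1–C3.

**A boundary optimum.** Take $g(\cdot|\theta)=N(\theta,1)$, $\Theta=[0,1]$ and $f=N(0,1)$. Then $J=I=1$, and the empirical trace tends to 1. With $S=\sqrt n\,\bar y\sim N(0,1)$, the posterior of $u=\sqrt n\,\theta$ is $N(S,1)$ truncated to $[0,\sqrt n]$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Since $0\le\langle u\rangle\le|S|+1$,

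$$nE(\hat\eta-\eta)=E[S\langle u\rangle]\to1+E[S\varphi(S)/\Phi(S)]<1,$$

where the inequality follows by pairing $S$ with $-S$. So R1 cannot be dropped.

**Heavy tails.** Let an observation be a pair $(x,z)$ of independent variables. Under $f$, let $x\sim N(0,1)$, and let $z$ be a non-negative integer variable with mean 1 and $P(z\ge t)\asymp t^{-\alpha}$, where $1<\alpha<2$. Fit

$$x\sim N(\theta,1),\qquad z\sim\mathrm{Poisson}(e^{\theta^2}),\qquad\Theta=[-1,1].$$

Then $\theta_0=0$ and $J=I=1$. All our conditions hold, except that $M=|x|+2z+C$ has moments only of order below $\alpha$.

The posterior is proportional to $\exp\big(n\{\bar x\theta+(\bar z-\frac12)\theta^2-e^{\theta^2}\}\big)$, and the bias is

$$E[\bar x\langle\theta\rangle]+E[(\bar z-1)\langle\theta^2\rangle].$$

The mean $\langle\theta\rangle$ increases with $\bar x$, so the first term is non-negative. Write $h(\bar x,\bar z)=\langle\theta^2\rangle$, which increases with $\bar z$. By independence, the second term equals

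$$E[(\bar z-1)\{h(\bar x,\bar z)-h(\bar x,1)\}]\ge3P(\bar z\ge4)\,E\{h(\bar x,4)-h(\bar x,1)\}.$$

The last expectation tends to 1, because the posterior concentrates at $\theta^2=1$ when $\bar z=4$ and at $\theta=0$ when $\bar z=1$. Also $P(\bar z\ge4)\ge P(\max_iz_i\ge4n)\asymp n^{1-\alpha}$. Hence $nE(\hat\eta-\eta)\to\infty$, and the exponent 2 in R2 cannot be lowered.

**A singular empirical Hessian.** Fit $g(1|\theta)=1-g(0|\theta)=e^{-\theta}$, with $\Theta=[\frac12,1]$, to fair coin tosses. All our conditions hold, but with probability $2^{-n}$ every observation is 1 and $J_n\equiv0$. The empirical trace therefore need not have an expectation, which is why (3.2) is an almost sure statement.

Under the conditions of Theorem 3.1, one may clip the trace to $[0,\kappa]$ for any $\kappa>tr\{J^{-1}I\}$ and set it to $\kappa$ where it is undefined. Bounded convergence then gives $E(\mathrm{PAIC}+2n\eta)\to0$.

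## 4 Plug-in and Posterior Predictive Criteria

The same lemmas give the formulas of Corollary 2.2 and Theorem 4.1 of Zhou (2011). Write $p(x|y)=\langle g(x|\theta)\rangle$.

**Theorem 4.1.** *Under C1–C3 and R1–R3, formula (3.1) also holds for each of the pairs*

*(a) $\hat\eta=n^{-1}\sum_i\ell(y_i,\hat\theta)$ and $\eta=E_{\tilde y}\ell(\tilde y,\hat\theta)$;*

*(b) $\hat\eta=n^{-1}\sum_i\log p(y_i|y)$ and $\eta=E_{\tilde y}\log p(\tilde y|y)$.*

Part (b) needs one lemma on the Jensen gap $\Gamma_n(x)=\log p(x|y)-\langle\ell(x,\theta)\rangle\ge0$.

**Lemma 4.** *For every sample,*

$$n\Gamma_n(x)\le C\big[M(x)^2+\min\{M(x)^2,n\}\,W_n^2\big].$$

*Along any subsequence as in Lemma 3(b), $n\Gamma_n(x)\to q(x)=\frac12a'J^{-1}a$, where $a=\nabla\ell(x,\theta_0)$.*

*Proof.* Put $X=\ell(x,\theta)-\ell(x,\theta_n)$ and $\lambda=M(x)/\sqrt n$. Then $|X|\le\lambda|u|$ and $\Gamma_n=\log\langle e^X\rangle-\langle X\rangle$. Consequently

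$$\Gamma_n\le\langle e^X-1-X\rangle,\qquad\Gamma_n\le2\log\langle e^{|X|}\rangle.\tag{4.1}$$

Let $\sigma^2=C(1+W_n^2)\ge1$ be the bound in Lemma 3(a). Put $v=\sqrt{2c}\,|u|/\sigma$ and $\tau=\lambda\sigma/\sqrt{2c}$. Then $|X|\le\tau v$, and $\langle e^{v^2}\rangle\le e$ by Jensen's inequality.

If $\tau\le1$, the first bound in (4.1) gives $\Gamma_n\le\tau^2\langle e^v\rangle\le C\tau^2$. If $\tau>1$, the second bound and $\tau v\le\tau^2/4+v^2$ give the same conclusion. Thus $\Gamma_n\le C\lambda^2\sigma^2$, which is the claimed bound when $\lambda\le1$. When $\lambda>1$, insert $|X|\le\lambda^2/(8c)+2c|u|^2$ in the second bound to get $\Gamma_n\le\lambda^2/(4c)+2\sigma^2$, which again gives the claim.

For the limit, note that $\sqrt nX\to a'u$ and $n(e^X-1-X)\to\frac12(a'u)^2$ pointwise, and that both are bounded in absolute value by $e^{M(x)|u|}$. Apply Lemma 3(b) to both, and use $\log(1+t)=t-t^2/2+O(|t|^3)$ with $t=\langle e^X-1\rangle=O(n^{-1/2})$. It follows that $n\Gamma_n$ tends to half the variance of $a'u$ under $N(J^{-1}s,J^{-1})$, which is $q(x)$. $\square$

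**Proof of Theorem 4.1.** (a) Let $\hat u=\sqrt n(\hat\theta-\theta_n)$. As in (3.3), $n$ times the bias is $EZ_n(\hat u)$. The point $\hat u$ maximizes $Z_n-A_n$, which vanishes at 0, so

$$5c|\hat u|^2\le Z_n(\hat u)\le W_n|\hat u|+c|\hat u|^2.$$

Hence $|\hat u|\le W_n/(4c)$ and $|Z_n(\hat u)|\le CW_n^2$.

Along a subsequence as in Lemma 3(b), $\hat u$ is bounded and $Z_n-A_n\to s'u-\frac12u'Ju$ uniformly on bounded sets. Therefore $\hat u\to J^{-1}s$ and $Z_n(\hat u)\to s'J^{-1}s$. The proof of (3.1) now applies with $Z_n(\hat u)$ in place of $\langle Z_n\rangle$.

(b) By symmetry, this bias exceeds the bias in Theorem 3.1 by $E\Gamma_n(y_1)-E\Gamma_n(\tilde y)$. Let $x$ be $y_1$ or $\tilde y$. Lemma 4 and the subsequence argument give $\{n\Gamma_n(x)-q(x)\}1\{W_n\le k\}\to0$ almost surely. By (3.6), $n\Gamma_n(x)\to q(x)$ in probability. Since $Eq(y_1)=Eq(\tilde y)$, only uniform integrability remains.

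Let $W_n^*$ be $W_n$ with $y_1$ replaced by $\tilde y$. Then $W_n\le W_n^*+\{M(y_1)+M(\tilde y)\}/\sqrt n$, and Lemma 4 gives

$$n\Gamma_n(\tilde y)\le CM(\tilde y)^2\{1+W_n^2\},\qquad n\Gamma_n(y_1)\le CM(y_1)^2\{1+(W_n^*)^2+M(\tilde y)^2\}.$$

In each product, the first factor is a fixed integrable variable. The factor in braces is independent of it and is uniformly integrable by Lemma 2. Both products are therefore uniformly integrable. $\square$

## 5 Conclusion and Discussion

### 5.1 Conclusion

Under C1–C3 and R1–R3, $n$ times the bias of posterior averaging is $E\langle Z_n\rangle$. The process $Z_n$ is nearly $S_n'u$, and it shifts the posterior mean of $u$ to nearly $J^{-1}S_n$. The trace is the limiting expectation of the product $S_n'J^{-1}S_n$. The proof allows misspecification, a non-convex compact parameter space, and priors as influential as the data. It uses no derivative or moment beyond the second.

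### 5.2 Discussion

**The role of the prior.** The prior enters through the deterministic function $K_n$ alone. Centering at its maximizer $\theta_n$, rather than at $\theta_0$, is the reason that R3 needs no rate of convergence.

**Scope.** We do not treat Theorem 2.1 of Zhou (2011), on general functional estimators, beyond the case of the posterior mode. Singular models are also outside the argument, since the quadratic lower bound in Lemma 1 fails for them.

## Bibliography

[1] Aminian, G., Bu, Y., Toni, L., Rodrigues, M. R. D. and Wornell, G. (2021). Characterizing the generalization error of Gibbs algorithm with symmetrized KL information. arXiv:2107.13656.

[2] Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. *Biometrika* **94**, 443-458.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

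[4] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* **9**, 586-596.

[5] Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica* **52**, 159-186.

[6] Iba, Y. and Yano, K. (2022). Posterior covariance information criterion for arbitrary loss functions. arXiv:2206.05887.

[7] Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics* **40**, 633-643.

[8] Kariya, N. (2027). Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response. arXiv:2612.41807.

[9] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*.

[10] Nishiyama, Y. (2010). Moment convergence of M-estimators. *Statistica Neerlandica* **64**, 505-507.

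[11] Takeuchi, K. (1976). Distributions of information statistics and criteria for adequacy of models (in Japanese). *Mathematical Science* **153**, 12-18.

[12] Walker, A. M. (1969). On the asymptotic behaviour of posterior distributions. *Journal of the Royal Statistical Society B* **31**, 80-88.

[13] Watanabe, S. (2009a). Equations of states in statistical learning for a nonparametrizable and regular case. arXiv:0906.0211.

[14] Watanabe, S. (2009b). *Algebraic Geometry and Statistical Learning Theory*. Cambridge: Cambridge University Press.

[15] White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* **50**, 1-25.

[16] Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Annals of the Institute of Statistical Mathematics* **63**, 431-479.

[17] Zhou, S. (2011). *Bayesian Model Selection in terms of Kullback-Leibler discrepancy*. Ph.D. thesis, Columbia University.

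[18] Zhou, S. (2023). Posterior averaging information criterion. *Entropy* **25**, 468. Preprint: arXiv:2009.09248.
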